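# Uniform Improvement of Q-learning with Categorical Tailoring Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

When two treatments are equally good for some patients, the Q-learning estimator of an earlier-stage coefficient is typically nonregular and biased. Corrections that lower its mean squared error at such ties are generally expected to raise it nearby. We show that this need not happen. We consider linear Q-learning with any fixed number of stages and treatments and with categorical tailoring variables. We construct a single estimator whose asymptotic mean squared error never exceeds that of Q-learning. It is strictly smaller, under every local alternative, at every nonregular law satisfying a covariance condition.

The gain from a uniform improvement can be unbounded. Suppose that the target is an average over a large number $S$ of separately fitted strata, which are nonregular and satisfy the condition uniformly. A second estimator is then strictly better than Q-learning under every local alternative, and it attains the minimax rate in the limiting normal model. Its maximum risk is smaller than that of Q-learning by a factor of order $\log S$. If the limiting bias of Q-learning at the ties is bounded away from zero, this estimator removes all but a fraction $O(S^{-2})$ of it.

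## 1 Introduction

A dynamic treatment regime assigns treatment stage by stage as a function of patient history. Q-learning is the usual way to estimate one from a sequentially randomized trial. Each regression in the algorithm takes as its response a maximum of fitted values from the next stage. If two later treatments are tied for a positive fraction of patients, this maximum has a kink at the truth. The early-stage estimators are then typically nonregular, with bias of order $1/\sqrt n$ (Robins 2004), and no regular or locally unbiased estimator exists (Hirano and Porter 2012).

This work is motivated by a disagreement about how to respond. Moodie and Richardson (2010), Chakraborty et al. (2010) and Song et al. (2015) shrink small estimated treatment effects in order to reduce the bias. Double Q-learning (van Hasselt 2010) has a similar aim, and Berman et al. (2026) is a recent study of such corrections. Laber et al. (2011) keep the ordinary estimator and build adaptive confidence intervals around it. Drawing on Doss and Sethuraman (1989), they argue that removing the bias at one parameter value has to be paid for in mean squared error at others, and their supplement displays this for thresholding. They list bias reduction as an open problem. Behind both positions is one question: *can Q-learning be improved at the ties without being made worse anywhere?*

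We give two positive answers for models whose tailoring variables are categorical. Both use a covariance condition, labeled (T) below.

First, for any fixed number of stages and treatments, we construct one estimator that is asymptotically never worse than Q-learning. At every nonregular law satisfying (T), it is strictly better under every local alternative (Theorem 2.2).

Second, uniform improvement is compatible with removing almost all of the bias. For an average over sufficiently many nonregular strata that satisfy (T) uniformly, we obtain an estimator that is strictly better under every local alternative and is also minimax in rate. When Q-learning is appreciably biased at the ties, the mean squared error there falls by a factor of nearly $S$ (Theorem 3.1). The theorem of Doss and Sethuraman is not contradicted, because it concerns bias that tends to zero at all parameter values.

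The kink itself makes this possible. It gives the Q-learning estimator high-frequency components, which add to its variance but have almost no effect on its mean. Filtering them out lowers the risk near the ties, and a small second term extends the gain to the whole parameter space. With $S$ strata, the resulting margin is polynomially small in $S$. A suitably triggered bias correction does damage that is smaller than every power of $S$, so the margin pays for it.

The closest earlier results are in decision theory. Blumenthal and Cohen (1968) found that the larger of two normal observations is inadmissible for the larger mean. Inadmissibility of this kind can often be deduced from complete class theorems (Sacks 1963; Brown 1986), but these supply neither a better estimator nor a bound on the gain. Shao and Strawderman (1994, 1996) improved two positive-part estimators explicitly by perturbing them around the kink, and our filter is a relative of that idea.

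Lepski et al. (1999) and Cai and Low (2011) obtained logarithmic gains in maximum risk for $L_1$ norms, and we use their approximation and moment-matching methods. Their estimators, like the minimax constructions of Song (2014), address the worst case and are not shown to dominate the plug-in estimator. Recent work on ties, such as Luedtke and van der Laan (2016) and Lu et al. (2026), concerns confidence intervals. We know of no earlier estimator that both dominates the plug-in estimator and attains the minimax rate, even for the $L_1$ norm of a normal mean.

Section 2 introduces the first estimator and gives its properties. Section 3 treats many strata. Section 4 verifies (T) in examples and shows that neither (T) nor the form of the correction is incidental. Section 5 discusses open problems. Proofs are in the supplement that follows the references.

## 2 Improving Q-learning at a nonregular law

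The data are $n$ i.i.d. trajectories from a law $P$. At stage $t=1,\dots,T$, a treatment $A_t\in\{1,\dots,K\}$ is given and an outcome $Y_t$ is observed. The working model for treatment $a$ is $(H_{t,0}+H_{t,a})^\top\beta_t$. Here $H_{t,0}$ holds the main-effect features and $X_t=(H_{t,1},\dots,H_{t,K})$ holds the tailoring features. The model need not be correct.

Put $B_t=H_{t,0}+H_{t,A_t}$. The population coefficients satisfy

$$
\beta_t=(PB_tB_t^\top)^{-1}\Big\{PB_tY_t+PB_tH_{t+1,0}^\top\beta_{t+1}+\sum_{x}P(B_t1_{X_{t+1}=x})\max_a x_a^\top\beta_{t+1}\Big\},\tag{1}
$$

where the last two terms are absent for $t=T$. Let $W\in\mathbb R^d$ list the variables whose means appear in (1), and let $\eta=PW$ and $\Omega=\operatorname{Cov}_P(W)$. The target is a fixed linear combination of the entries of $\beta_1$, which we write as $\theta=\Theta(\eta)$. With $\hat\eta$ and $\hat\Omega$ the sample mean and covariance, the Q-learning estimator is $\hat\theta=\Theta(\hat\eta)$.

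Our assumptions are as follows.

**(A1)** For $t\ge2$, $X_t$ takes values in a known finite set.

**(A2)** $P\|W\|^4<\infty$, and each $PB_tB_t^\top$ is positive definite.

**(A3)** The data are drawn from local alternatives $P_n$ such that $\sup_nP_n\|W\|^4<\infty$ and, for some score $\dot\ell$,

$$\int\big[\sqrt n(dP_n^{1/2}-dP^{1/2})-\tfrac12\dot\ell\,dP^{1/2}\big]^2\to0 .$$

Assumption (A1) allows continuous main effects and outcomes, and (A3) allows $P_n=P$. The *asymptotic mean squared error* of an estimator $\tilde\theta$ is the second moment of the limit law of $\sqrt n\{\tilde\theta-\theta(P_n)\}$.

### 2.1 The limiting problem

A *rule* $\pi$ chooses a treatment $\pi(t,x)$ for each stage $t\ge2$ and pattern $x$. Let $\beta_t^\pi$ and $\Theta^\pi$ be the smooth functions of $\eta$ obtained by using this choice in place of the maximum in (1). For each comparison $i=(t,x,a)$, define the regrets

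$$\Gamma_i=\max_{a'}(x_{a'}-x_a)^\top\beta_t,\qquad \Gamma_i^\pi=(x_{\pi(t,x)}-x_a)^\top\beta_t^\pi .$$

Call $\pi$ *greedy* at $\eta$ if all $\Gamma_i^\pi(\eta)\ge0$. By backward induction, greedy rules exist and satisfy $\beta_t^\pi(\eta)=\beta_t(\eta)$.

Let $I=\{i:\Gamma_i(\eta)=0\}$. Let $f(z)$ and $G_i(z)$, $i\in I$, be the directional derivatives of $\Theta$ and $\Gamma_i$ at $\eta$ in the direction $\Omega^{1/2}z$. Lemma S.1 shows that under (A3)

$$\sqrt n\{\hat\theta-\theta(P_n)\}\rightsquigarrow f(Z)-f(\mu),\qquad Z\sim N(\mu,I_d),$$

where $\mu$ indexes the local alternative. We call $P$ *nonregular* if $f$ is not linear.

The same lemma shows that $f$ and the $G_i$ form a *system*. By this we mean that they are continuous and that $\mathbb R^d$ is covered by finitely many cones $C_k$, called cells, with nonempty disjoint interiors, such that

$$f(z)=v_k^\top z\ \text{ and }\ G_i(z)=g_{k,i}^\top z\ \text{ on }C_k,\qquad C_k=\{z:g_{k,i}^\top z\ge0\text{ for all }i\}.$$

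A *wall* is an intersection $C_k\cap C_l$ of dimension $d-1$. It is a *kink* if $v_k\ne v_l$. Our condition is the following.

**(T)** For every wall $C_k\cap C_l$, with normal $\nu$, we have $v_k^\top\nu\neq0$ if and only if $v_k\ne v_l$.

Each wall corresponds to a tied comparison $i$. With the rule held fixed, $v_k^\top g_{k,i}$ is the asymptotic covariance between the estimates of that comparison and of $\theta$. Thus (T) says that a tied comparison is correlated with $\hat\theta$ exactly when reversing the decision changes the influence function of $\hat\theta$.

For uniform statements, call a system *$M$-bounded*, where $M\ge1$, if $f$ is not linear, (T) holds, and:

1. $d$, $|I|$, the number of cells, and all $\|v_k\|$ and $\|g_{k,i}\|$ are at most $M$.
2. Every nonzero $|v_k^\top g_{k,i}|$ and every nonzero $\|v_k-v_l\|$ is at least $1/M$.
3. Every wall $C_k\cap C_l$ contains a point $w$ with $\|w\|\le M$ such that the ball of radius 2 about $w$ lies in $C_k\cup C_l$.

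Any nonlinear system satisfying (T) is $M$-bounded for some $M$. For item 3, take a large multiple of a relative interior point of the wall.

### 2.2 The estimator

Fix $\epsilon>0$. With $e_j$ the $j$th coordinate vector, let $\Delta_ju(z)=u(z+\epsilon e_j)-2u(z)+u(z-\epsilon e_j)$. Let $\rho_i=\nabla f^\top\nabla G_i$, which is defined almost everywhere. In the limiting problem we use

$$
\delta_\epsilon=f-\frac1{32d}\sum_{j=1}^d\Delta_j^2f+\epsilon^4\sum_{i\in I}\rho_i\,e^{-G_i}.\tag{2}
$$

The first correction is a five-point filter, and it vanishes away from the kinks. The second is a small contraction that decays with the estimated regrets.

Let $D(\mu)$ be the distance from $\mu$ to the union of the kinks, and write

$$R(\mu,\delta)=E_\mu\{\delta(Z)-f(\mu)\}^2,\qquad \psi=\sum_{i\in I}\rho_i^2e^{-G_i},\qquad\Psi(\mu)=E_\mu\psi(Z).$$

**Theorem 2.1 (Domination in the limiting problem).** *There are positive constants $\epsilon_0,c,C$, depending only on $M$, such that for every $M$-bounded system, every $0<\epsilon\le\epsilon_0$ and every $\mu\in\mathbb R^d$,*

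$$R(\mu,\delta_\epsilon)-R(\mu,f)\le-c\,\epsilon^3e^{-D(\mu)^2}-\tfrac12\epsilon^4\Psi(\mu)<0,$$

*and $|E_\mu\{\delta_\epsilon(Z)-f(Z)\}|\le C\epsilon^4\Psi(\mu)$.*

Every ingredient of (2) has a sample version. Let $\hat\pi$ be a greedy rule at $\hat\eta$, and put

$$\hat f(y)=\sqrt n\{\Theta(\hat\eta+n^{-1/2}\hat\Omega^{1/2}y)-\hat\theta\}1_{\|y\|\le n^{1/4}},\qquad \hat\rho_i=\nabla\Theta^{\hat\pi}(\hat\eta)^\top\hat\Omega\,\nabla\Gamma_i^{\hat\pi}(\hat\eta).$$

These may be defined arbitrarily when a required inverse does not exist. Summing now over all comparisons, define

$$
\tilde\theta(\epsilon)=\hat\theta+\frac1{\sqrt n}\Big\{-\frac1{32d}\sum_j\Delta_j^2\hat f(0)+\epsilon^4\sum_i\hat\rho_i\,e^{-\sqrt n\,\Gamma_i(\hat\eta)}\Big\}.\tag{3}
$$

**Theorem 2.2 (Uniform improvement).** *Assume (A1). There is a statistic $\hat\epsilon$ such that the following hold for every $P$ satisfying (A2) and every sequence $P_n$ satisfying (A3).*

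1. *If $P$ is nonregular and satisfies (T), then $\tilde\theta(\hat\epsilon)$ has strictly smaller asymptotic mean squared error than $\hat\theta$.*
2. *Otherwise the two estimators have the same limit law.*

**Remark 2.3.** For given $\epsilon$, computing (3) takes $4d$ further evaluations of recursion (1) and one delta-method calculation. The quantities $\sqrt n\,\Gamma_i(\hat\eta)$ are unstudentized versions of the patient-level pretest statistics of Laber et al. (2011).

## 3 Extending the improvement to many strata

The gain guaranteed by Theorem 2.2 can be very small. We now use it to pay for a large one.

Suppose that there are $S$ baseline strata, with independent samples of $n$ patients in each. Model (1) is fitted separately in each stratum, and the target is $S^{-1}\sum_s\theta_s$. The strata may have different laws and different local alternatives. As $n\to\infty$ with $S$ fixed, we obtain independent $Z_s\sim N(\mu_s,I_d)$ and one system for each stratum. Put

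$$F(z)=\sum_{s=1}^Sf_s(z_s),\qquad \bar R(\mu,\delta)=S^{-2}E_\mu\{\delta(Z)-F(\mu)\}^2 .$$

Then $\bar R(\mu,F)$ is the asymptotic mean squared error of Q-learning.

Fix $M$ and $\gamma\in(0,1/2]$, and let $\omega^2=(\gamma/2)\log S$. For each dimension, fix a smooth even real function $\chi_0$, supported in the unit ball, with $\chi_0(0)=1$. Put $\chi(u)=2\chi_0(u)-\chi_0(2u)$. Let $k_\omega$ and $\kappa_\omega$ be the functions with Fourier transforms $\chi(u/\omega)$ and $\chi(u/\omega)e^{\|u\|^2/2}$, respectively.

Define an estimate of the bias, a threshold and a trigger by

$$\hat b=\sum_s\{f_s-f_s*\kappa_\omega\}(Z_s),\qquad \tau=SM\int\|y\|\,|k_\omega(y)|\,dy,$$

$$\mathcal E=\Big\{|\hat b|\ge6\tau,\ \sum_s\psi_s(Z_s)\ge1\Big\}.$$

The threshold $\tau$ is of order $S/\sqrt{\log S}$. Let $\delta^{(1)}=F-\hat b\,1_{\mathcal E}$, and let $\delta^{(2)}$ be the sum over strata of the estimators (2) with $\epsilon=S^{-11}$. Our estimator is

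$$\delta^\star=(1-S^{-2})\,\delta^{(1)}+S^{-2}\delta^{(2)}.\tag{4}$$

The correction $\delta^\star-F$ involves only $f_s(Z_s+y)-f_s(Z_s)$, the $G_i$ and the $\rho_i$. Its sample version is formed by the substitutions used in (3), divided by $S\sqrt n$, and added to the Q-learning estimate. It uses no knowledge of the laws beyond the bound $M$.

**Theorem 3.1 (Bias reduction with no loss).** *There are positive constants $S_0,c,C$, depending only on $M$ and $\gamma$, such that the following hold when $S\ge S_0$ and all $S$ systems are $M$-bounded.*

1. *$\bar R(\mu,\delta^\star)<\bar R(\mu,F)$ for every $\mu$.*
2. *The maximum risks satisfy*
$$\sup_\mu\bar R(\mu,\delta^\star)\le\frac C{\log S},\qquad \sup_\mu\bar R(\mu,F)\ge c,\qquad \inf_\delta\sup_\mu\bar R(\mu,\delta)\ge\frac c{\log S}.$$
3. *Suppose that $|E_0F(Z)|/S\ge C/\sqrt{\log S}$, as is the case when every $f_s$ is convex. Then*
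$$|E_0\delta^\star(Z)|/S\le CS^{-2},\qquad \bar R(0,\delta^\star)\le CS^{\gamma-1}.$$

*If (A1)–(A3) hold in each stratum, the sample version of $\delta^\star$ has asymptotic mean squared error $\bar R(\mu,\delta^\star)$.*

**Remark 3.2.** The functions $f(z)=|z|$, $G_1(z)=[z]_+$ and $G_2(z)=[-z]_+$ form a 2-bounded system. For large $S$, Theorem 3.1 therefore gives a rate-minimax estimator of $\sum_s|\mu_s|$ that strictly dominates the maximum likelihood estimator on all of $\mathbb R^S$.

## 4 Examples

### 4.1 Saturated models

Suppose that histories are categorical and that each history and treatment has its own parameter. Let there be a single final outcome, with positive variance in every cell. Let $\theta$ be a first-stage Q-value or the difference between two of them.

With the rule held fixed, the estimated values of different treatments at a given history are asymptotically independent and have positive variance. Gradients of distinct nontrivial comparisons involve different terminal cells, so crossing a wall reverses a single decision.

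If the rule reaches the history concerned from a first-stage treatment entering $\theta$, the reversal changes $v_k$. The covariance in (T) is then a nonzero multiple of the variance of the chosen treatment's estimated value. If the rule does not reach that history, $v_k$ is unchanged and the covariance is zero. Hence (T) holds for any number of stages and treatments. For a Q-value, $f$ is also convex.

### 4.2 An unsaturated model

Consider Example 1 of Laber et al. (2011), in which all effects vanish, and take the main effect of the first treatment as the target. In their notation the tailoring vector is $(1,X_2,A_1)$. Its four values have probabilities $p_j\in\{q/2,(1-q)/2\}$, where $q=\{\operatorname{expit}(1)+1/2\}/2$. Every wall is a kink.

For a rule with signs $s_j$, let $y_j=s_ja_{1,j}\in\{-1,1\}$. The covariance in (T) for pattern $j$ is proportional to the fitted value in the $p$-weighted regression of $y$ on the tailoring vector. This fitted value is

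$$y_j-\frac{c_j\sum_lc_ly_l}{p_j\sum_l1/p_l},\qquad c_j=x_{2,j}a_{1,j}.$$

The numerator is an integer, while the denominator is the irrational number $2/q$ or $2/(1-q)$. The fitted value is therefore nonzero, and (T) holds.

### 4.3 Two normal means

The toy problem in the supplement of Laber et al. (2011) reduces to estimating $|\mu|$ from $Z\sim N(\mu,1)$. In this case (2) becomes $|z|-\Delta^2|z|/32+\epsilon^4e^{-|z|}$, which lies above $|z|$ in some places and below it in others.

**Proposition 4.1.** *Let $Z\sim N(\mu,1)$ with $\mu\in\mathbb R$, and use squared error loss.*

1. *If $\delta(z)\le|z|$ for all $z$, and $\delta(Z)$ estimates $|\mu|$ with risk nowhere larger than that of $|Z|$, then $\delta(z)=|z|$ almost everywhere.*
2. *$[Z]_+$ is admissible for $[\mu]_+$.*

Part 1 confirms what Laber et al. observed about thresholding. No rule that only shrinks can succeed in this problem.

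Part 2 shows that a kink alone does not imply inadmissibility. Here $f$ is flat on one side of the kink, so (T) fails. Thus (T) cannot be deleted from Theorem 2.1.

## 5 Discussion

With categorical tailoring variables and under (T), the mean squared error of Q-learning can be lowered at ties without being raised under any local alternative. With many strata the reduction can be by an unbounded factor. Our results concern point estimation under squared error. The proof of Theorem 3.1 requires a very large $S_0$, and we make no claim that (4) is useful in a trial with a handful of strata.

Three questions remain. The first is how large a uniform gain is possible for small $S$. The second concerns continuous tailoring variables, for which $f$ may be smooth away from the origin and our argument does not apply. The third is to determine exactly when Q-learning is admissible if (T) fails.

## Supplement: Proofs

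Throughout, $c$ and $C$ are positive constants that may change between occurrences. In Section S.2 they depend only on $M$, and in Section S.4 only on $M$ and $\gamma$. We write $\xi=Z-\mu$, and $\varphi_\mu$ for the density of $Z$.

### S.1 The limiting system

**Lemma S.1.** *Under (A1) and (A2), $f$ and $(G_i)_{i\in I}$ form a system. Under (A3) there is a $\mu$ such that, on a suitable probability space with $Z\sim N(\mu,I_d)$, the following hold almost surely.*

1. *$\sqrt n\{\hat\theta-\theta(P_n)\}\to f(Z)-f(\mu)$.*
2. *$\hat f(y)\to f(Z+y)-f(Z)$ locally uniformly, and $|\hat f(y)|/\|y\|$ is eventually bounded uniformly in $y$ and $n$.*
3. *For $i\in I$, $\sqrt n\,\Gamma_i(\hat\eta)\to G_i(Z)$ and $\hat\rho_i\to\rho_i(Z)$. For $i\notin I$, $\sqrt n\,\Gamma_i(\hat\eta)\to\infty$ and $\hat\rho_i$ is bounded.*

*Proof.* Each $\beta_t$ is a composition of smooth maps and maxima, so it is locally Lipschitz and directionally differentiable. For $\pi$ greedy at $\eta$, put

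$$v_\pi=\Omega^{1/2}\nabla\Theta^\pi(\eta),\qquad g_{\pi,i}=\Omega^{1/2}\nabla\Gamma_i^\pi(\eta),\qquad C_\pi=\{z:g_{\pi,i}^\top z\ge0,\ i\in I\}.$$

The derivative of a maximum is the largest derivative among its maximizing terms. Working backward through (1), the inequalities defining $C_\pi$ say that $\pi$ selects such a term at every step. Hence $f(z)=v_\pi^\top z$ and $G_i(z)=g_{\pi,i}^\top z$ on $C_\pi$. Selecting these terms backward also shows that every $z$ lies in some $C_\pi$.

The cones are closed, so those with nonempty interior already cover $\mathbb R^d$. Two that share an open set have the same vectors $g_{\pi,i}$ and therefore coincide. Thus we have a system.

Under (A3), the Cauchy–Schwarz inequality and the moment bounds give $\sqrt n(P_n-P)W\to P(\dot\ell W)$ and $(P_n-P)WW^\top=O(n^{-1/2})$. Since $P\dot\ell=0$, the first limit lies in the range of $\Omega$, and we write it as $\Omega^{1/2}\mu$. By the Lindeberg theorem and Chebyshev's inequality,

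$$\sqrt n(\hat\eta-\eta)\rightsquigarrow\Omega^{1/2}Z,\qquad \hat\Omega-\Omega=O_{P_n}(n^{-1/2}).\tag{S1}$$

Pass to an almost sure representation of $(\sqrt n(\hat\eta-\eta),\hat\Omega)$. Local Lipschitz continuity and directional differentiability give all the assertions except the convergence of $\hat\rho_i$.

If a rule $\pi$ is greedy at $\hat\eta$ infinitely often, then it is greedy at $\eta$ and $Z\in C_\pi$. Almost surely $Z$ is then interior to $C_\pi$, so $v_\pi^\top g_{\pi,i}=\rho_i(Z)$. This gives the remaining assertion. ∎

### S.2 Proof of Theorem 2.1

Fix an $M$-bounded system and write $D=D(\mu)$. The functions $f$ and $G_i$ are $M$-Lipschitz, $G_i\ge0$, and $\psi\le C$.

**Lemma S.2.**

1. *On the open ball of radius $D$ about $\mu$, $f$ is linear and each $\rho_i$ is almost everywhere constant.*
2. *There is a ball of radius 2, centered on a kink at distance at most $D+M$ from $\mu$, on which $f$ is a linear function plus $\frac a2|\nu^\top z|$. Here $\nu$ is the unit normal of the kink and $1/M\le|a|\le2M$.*
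3. *$\Psi(\mu)\ge ce^{-CD}$ and $E_\mu\psi(Z)^2\le C\Psi(\mu)^2$.*

*Proof.* Almost every line segment avoids the pairwise intersections of the distinct hyperplanes that bound the cells. Such a segment passes from cell to cell through walls.

At a wall that is not a kink, $\nabla f$ is unchanged and, by (T), is orthogonal to the normal. By continuity, $\nabla G_i$ changes by a multiple of that normal, so $\rho_i$ is unchanged too. This proves part 1. It also shows that a kink exists, since $f$ is not linear.

For part 2, let $y$ be a nearest point to $\mu$ on a kink $C_k\cap C_l$, and take $w$ from item 3 of the definition of $M$-boundedness. Adding $y$ maps each of these two convex cones into itself. Hence the ball of radius 2 about $y+w$ lies in their union, and $f$ has the stated form there with $|a|=\|v_k-v_l\|$.

For part 3, take a generic point $z$. The ball that part 2 attaches to $z$ contains an open set on which $\nabla f\ne\nabla f(z)$. Follow a generic segment from $z$ to that set, and stop at the first kink that it crosses. Let $y'$ be the crossing point and $C_k$ the cell being left.

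Some nonzero $g_{k,i}$ is normal to this wall. Then $G_i(y')=0$, and $v_k^\top g_{k,i}\ne0$ by (T). No earlier crossing changed $\rho_i$, so

$$|\rho_i(z)|\ge1/M,\qquad G_i(z)\le M\{D(z)+M+2\}.$$

Thus $\psi(z)\ge ce^{-CD(z)}$ almost everywhere. Since $D(Z)\le D+\|\xi\|$, the first bound follows.

For $D<1$, the second bound follows from the first. For $D\ge1$, let $\psi_0=\sum_i\rho_i^2e^{-G_i(\mu)}$, using the constant values of $\rho_i$ from part 1. When $\|\xi\|<D$,

$$e^{-M\|\xi\|}\psi_0\le\psi(Z)\le e^{M\|\xi\|}\psi_0 .$$

Hence $\psi_0\le C\Psi(\mu)$, and $E_\mu\psi^2\le C\psi_0^2+Ce^{-D^2/4}\le C\Psi(\mu)^2$. ∎

We record three consequences of the lemma and of Gaussian tail bounds:

$$E(1+\|\xi\|)1_{\|\xi\|\ge D}\le Ce^{-D^2/4},\qquad |E_\mu f(Z)-f(\mu)|\le Ce^{-D^2/4},\qquad e^{-D^2/8}\le C\Psi(\mu).\tag{S2}$$

Write $\bar f=f-f(\mu)$ and $\delta_\epsilon=f+h_1+\epsilon^4h_2$, where

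$$h_1=-\frac1{32d}\sum_j\Delta_j^2f,\qquad h_2=\sum_i\rho_ie^{-G_i}.$$

**Lemma S.3 (The filter).** *For $0<\epsilon\le1$,*

$$2E_\mu h_1\bar f+2E_\mu h_1^2\le-c\epsilon^3e^{-D^2}+C\epsilon^4e^{-D^2/4},\qquad|E_\mu h_1|\le C\epsilon^4e^{-D^2/4}.$$

*Proof.* Let $q_j=\Delta_jf$. Then $|q_j|\le2M\epsilon$, and $q_j(z)=0$ unless $D(z)\le\epsilon$. The set $\{z:D(z)\le\epsilon\}$ lies in a bounded number of slabs of width $2\epsilon$, and its points satisfy $\|z-\mu\|\ge D-1$. On this set, $e^{-\|z-\mu\|^2/3}\le Ce^{-D^2/4}e^{-\|z-\mu\|^2/24}$. Therefore

$$\int|q_j(z)|\,e^{-\|z-\mu\|^2/3}\,dz\le C\epsilon^2e^{-D^2/4}.\tag{S3}$$

The product rule for second differences gives

$$\Delta_j(\bar f\varphi_\mu)-q_j\varphi_\mu=\bar f\,\Delta_j\varphi_\mu+\sum_\pm\{f(z\pm\epsilon e_j)-f(z)\}\{\varphi_\mu(z\pm\epsilon e_j)-\varphi_\mu(z)\}.$$

Both the right side and $\Delta_j\varphi_\mu$ are bounded in absolute value by $C\epsilon^2e^{-\|z-\mu\|^2/3}$. Since $\Delta_j$ is self-adjoint for Lebesgue measure, (S3) yields

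$$E_\mu(\Delta_jq_j)\bar f=\int q_j\,\Delta_j(\bar f\varphi_\mu)=E_\mu q_j^2+O(\epsilon^4e^{-D^2/4}),$$

$$E_\mu\Delta_jq_j=\int q_j\,\Delta_j\varphi_\mu=O(\epsilon^4e^{-D^2/4}).$$

The second display proves the bound on $E_\mu h_1$. Next, the inequality $(x-2y+z)^2\le4(x^2+2y^2+z^2)$ gives

$$E_\mu(\Delta_jq_j)^2\le16E_\mu q_j^2+4\int q_j^2\,\Delta_j\varphi_\mu\le16E_\mu q_j^2+C\epsilon^5e^{-D^2/4}.$$

Put $Q=d^{-1}\sum_jE_\mu q_j^2$. Combining these bounds with Jensen's inequality,

$$2E_\mu h_1\bar f+2E_\mu h_1^2\le-\frac Q{16}+\frac Q{32}+C\epsilon^4e^{-D^2/4}.$$

It remains to bound $Q$ from below. Take the ball of Lemma S.2(2) and an index $j$ with $|\nu_j|\ge d^{-1/2}$. On the concentric unit ball,

$$q_j(z)=a\,[\epsilon|\nu_j|-|\nu^\top z|]_+,\qquad \varphi_\mu(z)\ge ce^{-D^2}.$$

Integrating over this ball gives $Q\ge c\epsilon^3e^{-D^2}$. ∎

**Lemma S.4 (The contraction).**

$$E_\mu h_2\bar f\le-\Psi(\mu)+Ce^{-D^2/4},\qquad E_\mu h_2^2\le M\Psi(\mu),\qquad|E_\mu h_2|\le M\Psi(\mu).$$

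*Proof.* We have $h_2^2\le M\psi$ by the Cauchy–Schwarz inequality. We also have $|h_2|\le M\psi$, because each nonzero $|\rho_i|$ is at least $1/M$. This gives the last two bounds.

The first bound is trivial if $D=0$. Otherwise let $v$ and $r_i$ be the constant values of $\nabla f$ and $\rho_i$ on the ball of Lemma S.2(1). The function $\tilde h=\sum_ir_ie^{-G_i}$ is bounded and globally Lipschitz. On the ball, almost everywhere,

$$h_2=\tilde h,\qquad \bar f(Z)=v^\top\xi,\qquad v^\top\nabla\tilde h=-\psi .$$

By (S2) and the identity of Stein (1981),

$$E_\mu h_2\bar f=E_\mu(\tilde h\,v^\top\xi)+O(e^{-D^2/4})=E_\mu(v^\top\nabla\tilde h)+O(e^{-D^2/4})=-\Psi(\mu)+O(e^{-D^2/4}).\qquad∎$$

To prove the theorem, expand the square:

$$R(\mu,\delta_\epsilon)-R(\mu,f)\le2E_\mu h_1\bar f+2E_\mu h_1^2+2\epsilon^4E_\mu h_2\bar f+2\epsilon^8E_\mu h_2^2 .$$

If $2M\epsilon^4\le1$, Lemmas S.3 and S.4 bound this by

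$$-c_1\epsilon^3e^{-D^2}-\epsilon^4\Psi(\mu)+C_1\epsilon^4e^{-D^2/4}.$$

By Lemma S.2(3), there is a $D_0$, depending only on $M$, such that $C_1e^{-D^2/4}\le\Psi(\mu)/2$ whenever $D\ge D_0$. For $D<D_0$, the positive term is at most $\frac12c_1\epsilon^3e^{-D^2}$, provided that $\epsilon\le c_1e^{-D_0^2}/(2C_1)$.

This proves the risk bound. The bound on the mean follows from the same two lemmas and (S2). ∎

### S.3 Proof of Theorem 2.2

Regard $\vartheta=(\eta,\Omega)$ as ranging over all pairs for which the matrices inverted in (1) are positive definite and $\Omega$ is positive semidefinite. Let $m(\vartheta)$ be the supremum of $1/M$ over those $M$ for which the system at $\vartheta$ is $M$-bounded, with $\sup\emptyset=0$. Thus $m(\vartheta)>0$ exactly in case 1 of the theorem. The function $m$ is discontinuous, but we can estimate it consistently as follows.

The vectors $v_\pi$ and $g_{\pi,i}$ are semialgebraic functions of $\vartheta$. Being $M$-bounded is a first-order condition on these vectors, the values $\Gamma_i^\pi(\eta)$, and $M$. By the Tarski–Seidenberg theorem, $m$ is semialgebraic.

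Its domain therefore has a finite semialgebraic stratification with two properties (Bochnak et al. 1998, Chapters 2 and 9). The function $m$ is continuous on each piece, and a piece that meets the closure of another piece has strictly smaller dimension.

Let $\mathcal B$ be the ball of radius $n^{-1/4}$ about $(\hat\eta,\hat\Omega)$. Among the pieces meeting $\mathcal B$, select one of least dimension, breaking ties in a fixed order. Let $\hat m$ be the infimum of $m$ over the part of that piece in $\mathcal B$, and let $\hat m=0$ if no piece meets $\mathcal B$.

By (S1), with probability tending to one, $\mathcal B$ contains $\vartheta$ and meets only pieces whose closures contain $\vartheta$. The piece selected is then the one containing $\vartheta$. Hence $\hat m\to m(\vartheta)$ in probability under $P_n$.

We may take the constant $\epsilon_0(M)\le1$ of Theorem 2.1 to be nonincreasing in $M$. Define

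$$\hat\epsilon=\int_0^{\hat m}\epsilon_0(2/x)\,dx .$$

In case 1 the system is $2/m(\vartheta)$-bounded, and $\hat\epsilon$ converges to a constant $\epsilon$ with $0<\epsilon\le\epsilon_0(2/m(\vartheta))$. By Lemma S.1,

$$\sqrt n\{\tilde\theta(\hat\epsilon)-\theta(P_n)\}\rightsquigarrow\delta_\epsilon(Z)-f(\mu),$$

and Theorem 2.1 applies. In case 2, $\hat\epsilon\to0$ and the limit is $f(Z)-f(\mu)$. ∎

### S.4 Proof of Theorem 3.1

Take $S$ sufficiently large throughout. Put

$$U=F(Z)-F(\mu),\qquad b=E_\mu U,\qquad\Lambda=\sum_s\Psi_s(\mu_s)>0 .$$

Write $R(\delta)=S^2\bar R(\mu,\delta)$, and let $D_s$ be the distance from $\mu_s$ to the kinks of $f_s$.

**Step 1: the margin.** Let $b_s$ be the bias of $f_s(Z_s)$, and let $m_s$ be the mean of the correction (2) in stratum $s$. By (S2) and Theorem 2.1,

$$|b_s|\le Ce^{-D_s^2/4},\qquad|m_s|\le C\epsilon^4\Psi_s\le C\epsilon^4 .$$

By independence, $R(\delta^{(2)})-R(F)$ equals the sum of the within-stratum risk differences plus $\sum_{s\ne s'}(2b_sm_{s'}+m_sm_{s'})$. It is therefore at most

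$$\sum_s\Big\{-c\epsilon^3e^{-D_s^2}-\tfrac12\epsilon^4\Psi_s+CS\epsilon^4e^{-D_s^2/4}+CS\epsilon^8\Psi_s\Big\}.$$

Recall that $\epsilon=S^{-11}$. If $D_s^2\le9\log S$, the first term is at most $-cS^2\epsilon^4$ and absorbs the third. Otherwise (S2) bounds the third term by $CS^{-1/8}\epsilon^4\Psi_s$. The fourth term is at most $\epsilon^4\Psi_s/8$. Hence

$$R(\delta^{(2)})-R(F)\le-\tfrac14S^{-44}\Lambda.\tag{S4}$$

**Step 2: accuracy of the bias estimate.** Both kernels are Schwartz functions with integral one, and $\kappa_\omega*\varphi_0=k_\omega$. Since each $f_s$ is $M$-Lipschitz,

$$|E_\mu\hat b-b|=\Big|\sum_s\{f_s-f_s*k_\omega\}(\mu_s)\Big|\le\tau .$$

By homogeneity, convolving $f_s$ with the kernel whose transform is $\chi_0(u/\omega)$ gives a value at zero proportional to $1/\omega$. The definition of $\chi$ cancels this value. Hence $f_s*k_\omega(0)=0$, and $E_\mu\hat b=b$ when $\mu=0$.

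The transform of $\kappa_\omega$ is supported in the ball of radius $\omega$. Its derivatives up to order $2d+2$ have $L_1$ norm at most $C\omega^Ce^{\omega^2/2}$. Fourier inversion gives

$$\int\|y\|\,|\kappa_\omega(y)|\,dy\le Ce^{\omega^2}=CS^{\gamma/2}.$$

Thus $\hat b$ is a sum of independent terms bounded by $CS^{\gamma/2}$. Also, $F$ is $M\sqrt S$-Lipschitz. Define

$$\mathcal G=\{|\hat b-E_\mu\hat b|\le\tau,\ |U-b|\le\tau\}.$$

Hoeffding's inequality and Gaussian concentration give, uniformly in $\mu$,

$$P_\mu(\mathcal G^c)\le4\exp(-cS^{1-\gamma}/\log S)\le e^{-S^{2/5}}.\tag{S5}$$

On $\mathcal G$ we have $|U-\hat b|\le3\tau$. We shall also use the crude bound $\|U\|_{L_8}+\|\hat b\|_\infty\le CS^{5/4}$.

**Step 3: domination.** On $\mathcal E\cap\mathcal G$,

$$|U-\hat b|\le3\tau\le|\hat b|-3\tau\le|U|.$$

Off $\mathcal E$ we have $\delta^{(1)}=F$. So $\delta^{(1)}$ can have larger loss than $F$ only on $\mathcal E\cap\mathcal G^c$.

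By the second condition defining $\mathcal E$, Minkowski's inequality and Lemma S.2(3),

$$P_\mu(\mathcal E)^{1/2}\le\Big\|\sum_s\psi_s(Z_s)\Big\|_{L_2}\le C\Lambda .$$

Hölder's inequality and (S5) now give

$$R(\delta^{(1)})-R(F)\le\|U-\hat b\|_{L_8}^2\,P_\mu(\mathcal G^c)^{1/4}P_\mu(\mathcal E)^{1/2}\le e^{-S^{1/3}}\Lambda .$$

By convexity of the loss, (4) and (S4),

$$R(\delta^\star)-R(F)\le\big(e^{-S^{1/3}}-\tfrac14S^{-46}\big)\Lambda<0 .$$

This proves part 1.

**Step 4: the upper bounds.** By (S2), $|b|\le C\Lambda$. So if $|b|\ge4\tau$, the bounded independent variables $\psi_s(Z_s)$ have total mean at least $c\tau$. In that case Hoeffding's inequality gives

$$P_\mu\Big\{\sum_s\psi_s(Z_s)<1\Big\}\le e^{-cS/\log S}.\tag{S6}$$

On $\mathcal G$, the error of $\delta^{(1)}$ is at most $3\tau$ if $\mathcal E$ occurs, and at most $9\tau$ if $|\hat b|<6\tau$. The remaining part of $\mathcal G$ is empty unless $|b|\ge4\tau$, and it is then covered by (S6). Hence $R(\delta^{(1)})\le81\tau^2+1$.

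Since $R(\delta^{(2)})\le R(F)\le CS^2$, convexity gives

$$R(\delta^\star)\le R(\delta^{(1)})+C\le CS^2/\log S .$$

Now let $\mu=0$ and suppose that $|b|\ge7\tau$, as follows from the hypothesis of part 3. Since $E_0\hat b=b$, (S5) and (S6) give $P_0(\mathcal E^c)\le2e^{-S^{2/5}}$.

The error of $\delta^{(1)}$ is $(U-\hat b)+\hat b1_{\mathcal E^c}$. The first term has mean zero and variance at most $CS^{1+\gamma}$. The second has $L_2$ norm at most $1/S$. The bias of $S^{-2}\delta^{(2)}$ is at most $C/S$. Dividing by $S$ gives both bounds in part 3.

If $f_s$ is convex, then $f_s(z)\ge\max(v_k^\top z,v_l^\top z)$ for the two cells at any kink. Hence $E_0f_s(Z_s)\ge1/(M\sqrt{2\pi})$. The hypothesis of part 3 therefore holds when every $f_s$ is convex.

**Step 5: the lower bounds.** In each stratum, choose a kink with unit normal $\nu_s$ and a point $w_s$ as in item 3 of the definition of $M$-boundedness. For every $L>0$, on the ball of radius $2L$ about $Lw_s$, $f_s$ is a linear function plus $\frac12a_s|\nu_s^\top z|$, where $1/M\le|a_s|\le2M$. Let $J$ be a set of at least $S/2$ strata on which the $a_s$ have the same sign.

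Put $\mu_s=Lw_s$ for $s\in J$. For the other strata, let $\mu_s$ be $L$ times an interior point of a cell. As $L\to\infty$, $b\to\sum_{s\in J}a_s/\sqrt{2\pi}$. Hence $\sup_\mu\bar R(\mu,F)\ge c$.

For the minimax bound we use the following fact, which comes from Bernstein's theorem on polynomial approximation of $|x|$ (Lepski et al. 1999; Cai and Low 2011, Lemma 1). For each $N\ge1$, there are two laws on $[-1,1]$ whose first $N$ moments agree and whose first absolute moments differ by at least $c/N$.

Take $N=\lceil\log S\rceil$, and rescale these laws to $[-L,L]$ with $L^2=e^{-5}N$. For $s\in J$, let $\mu_s=Lw_s+x_s\nu_s$, with the $x_s$ drawn independently from one law or the other. Hold the remaining $\mu_s$ fixed. Under these two priors, the means of $F(\mu)$ differ by at least $cS/\sqrt{\log S}$, while its variances are at most $CS\log S$.

Expanding the likelihood in Hermite polynomials bounds the $L_1$ distance between the two marginal laws of $\nu_s^\top Z_s$ by

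$$2\Big(\sum_{l>N}L^{2l}/l!\Big)^{1/2}\le2\Big(\sum_{l>N}e^{-4l}\Big)^{1/2}\le2S^{-2}.$$

The joint laws of the data are therefore within $1/S$ in total variation. By Chebyshev's inequality, an estimator whose maximum risk $R$ was a sufficiently small multiple of $S^2/\log S$ would distinguish them with both error probabilities below $1/4$. This is impossible, which proves part 2.

**Step 6: the sample version.** Apply Lemma S.1 in each stratum. The sample version of $\hat b$ converges by dominated convergence, and the other ingredients converge directly. It remains to check that the two thresholds defining $\mathcal E$ are attained with probability zero.

On the interior of each product of cells, $\hat b$ and $\sum_s\psi_s$ are real analytic and tend to zero along interior rays. Their level sets at nonzero values are therefore Lebesgue null. Hence $\sqrt n$ times the error of the sample version converges in law to $\{\delta^\star(Z)-F(\mu)\}/S$. ∎

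### S.5 Proof of Proposition 4.1

We follow the differential inequality method of Hodges and Lehmann (1951). If $2u'+u^2\le0$ on $(0,\infty)$, then $u\ge0$ there. Indeed, after a negative value, $1/u$ would remain negative while increasing at rate at least $1/2$, which is impossible.

For part 1, let $u$ be the bias of $\delta$. The risk of $|Z|$ is at most one, so the Cramér–Rao inequality gives $(1+u')^2+u^2\le1$ for $\mu>0$. Hence $u\ge0$ for $\mu>0$, and by reflection also for $\mu<0$. Put $h(z)=|z|-\delta(z)\ge0$. Then

$$E_\mu h\le E_\mu|Z|-|\mu|\le2\varphi_0(\mu)/\mu^2 .$$

On the other hand, $E_\mu h+E_{-\mu}h\ge2e^{-\mu^2/2}E_0h$. Letting $\mu\to\infty$ gives $E_0h=0$.

For part 2, suppose that $\delta$ is nowhere worse than $[Z]_+$. As $\mu\to-\infty$,

$$e^{-\mu^2/2}\int_{-\infty}^0\delta^2\varphi_0\le E_\mu\delta^2\le E_\mu[Z]_+^2=o(e^{-\mu^2/2}).$$

So $h(z)=\delta(z)-[z]_+$ vanishes for almost all $z<0$. Put $u(\mu)=E_\mu h$. Since $E_\mu(hZ)=u'+\mu u$, the risk comparison reads

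$$2\{u'+(\mu-[\mu]_+)u\}+E_\mu h^2\le0 .$$

Suppose that $h$ is not almost everywhere zero. Then $e^{\mu^2/2}u(\mu)=\int_0^\infty h(z)\varphi_0(z)e^{\mu z}\,dz$ is strictly decreasing for $\mu<0$ and tends to zero as $\mu\to-\infty$. Hence $u(0)<0$.

For $\mu>0$, however, the risk comparison gives $2u'+u^2\le0$, so $u\ge0$ there. This contradicts the continuity of $u$. ∎
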